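# Risk-Aware Alignment with Estimated Variances: Polynomial Minimax Rates for Gaussian Reward Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Saha and Gopalan showed that, under Gaussian reward noise with known covariance, a local covariance-weighted trust region fails to improve on the reference policy with probability $\Phi(-z)$, where $z$ is the signal-to-noise ratio. We determine how much of this guarantee can survive when the variances are estimated from an ensemble.

Consider $m\ge3$ independent Gaussian reward models, an unknown diagonal covariance, and $n\ge2$ update directions. Over instances with signal-to-noise ratio at least $z\ge1$, every update rule has worst-case risk at least of order
$$z^{-(m-1)}\min\{n,\ z^{(m-1)/m}\}.$$
For fixed $m$ and a fixed number of responses per prompt, an explicit nonlinear score tuned to $z$ attains this rate. With many prompts the optimal exponent is therefore $(m-1)^2/m$. For $m\ge6$, the best local quadratic trust region built from the ensemble's disagreement has exponent only $m-3$.

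## 1 Introduction

Optimizing a policy against a learned reward can lower its true reward. Banerjee, Saha and Gopalan (2024), henceforth BSG, call the probability of failing to improve the *risk* of the update. For a reward estimate $R\sim\mathcal N(r^*,\Sigma)$, they prove that the $\Sigma$-weighted trust region is the safest local quadratic one. Its risk is $\Phi(-z_{\max})$, where $z_{\max}$ is the largest signal-to-noise ratio of an admissible direction.

**Challenges of Estimating Uncertainty.** That update requires $\Sigma$. The algorithm of BSG, RAPO, substitutes a diagonal estimate from an ensemble of reward models. Their theory does not cover the substitution, and their Appendix C.1 shows that it matters: with three members, variance weighting is riskier than no weighting.

**Example Illustration.** Suppose the reward models are precise on one prompt and noisy on another. Occasionally all members agree on the noisy prompt by chance. Both prompts then look precise, and an update that trusts the wrong one can do harm. Such agreement is only polynomially unlikely, so it eventually dominates any Gaussian tail. This raises the question we study:

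*When variances must be learned from $m$ reward models, how small can the risk be made, and does a trust region achieve it?*

**Contributions.** We work in the diagonal Gaussian model, with $m$ fixed and the worst case taken over rewards and variances. Our upper bounds also fix the number of responses per prompt. Our lower bounds do not.

1. We prove a lower bound for all update rules, whether or not they are local, linear or deterministic (Theorem 3.2).
2. For $m\ge3$ we match it with an explicit score tuned to $z$. An untuned version attains the many-prompt rate up to a logarithm (Theorem 4.1).
3. For $m\ge6$ we find the exact rate for estimated quadratic geometries (Theorem 5.1). With many prompts, every such geometry is polynomially suboptimal.

| Variances | Updates | Best worst-case risk, many prompts |
|---|---|---|
| known | local quadratic trust regions (BSG) | $\Phi(-z)$ |
| estimated, $m\ge3$ | all rules | $\asymp z^{-(m-2+1/m)}$ |
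| estimated, $m\ge6$ | local quadratic trust regions built from disagreement | $\asymp z^{-(m-3)}$ |

**Related Work.** Coste et al. (2023) penalize rewards by ensemble disagreement, and Hahami et al. (2026) derive several such penalties from one robust objective. Neither studies the minimax probability of degradation.

Estimated inverse-variance weights are a classical topic (Cochran, 1954). Bartlett (1936) and Neyman and Scott (1948) estimate a common mean with scores that place the squared residual in the denominator. Our score interpolates between theirs and inverse-variance weighting. The thresholds of three and six replicates that appear below have counterparts in Neyman and Scott (1948) and Carroll and Cline (1988). Those results concern asymptotic variance, whereas our exponents are determined by rare events.

In ranking and selection, Wu and Zhou (2018) and Li and Wan (2026) show that unknown variances can destroy exponential error decay for procedures that track optimized sampling allocations. Our design is fixed, and our lower bound covers all rules. To our knowledge, the rates in Theorems 3.2 and 5.1 are new. The proofs borrow nearly invariant priors from the Hunt–Stein argument and the one-large-jump truncation from heavy-tail theory (Nagaev, 1979).

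## 2 Preliminaries

**Notations.** There is a finite prompt set $\mathcal X$, with $K\ge2$ responses per prompt. A policy is a vector of joint probabilities, and the reference policy $\pi_0$ is strictly positive. Deviations $d=\pi-\pi_0$ lie in
$$\mathcal T=\Big\{d:\sum_y d(x,y)=0\text{ for all }x\Big\},\qquad n:=\dim\mathcal T=|\mathcal X|(K-1).$$
Conversely, a small positive multiple of any $d\in\mathcal T$ is the deviation of a policy. We put $\nu:=m-1$, write $v=(v_1,v_\perp)\in\mathbb R\times\mathbb R^\nu$, and let $t^-=\max(-t,0)$.

### 2.1 Mathematical Model

**Assumption 2.1 (Gaussian ensemble).** The learner observes independent vectors $R\sim\mathcal N(r^*,\Sigma)$ and $W^{(1)},\dots,W^{(\nu)}\sim\mathcal N(0,\Sigma)$. Both $r^*$ and $\Sigma=\operatorname{diag}(\sigma^2(x,y))\succ0$ are unknown.

This is equivalent to observing $m$ independent members with law $\mathcal N(r^*,m\Sigma)$. Then $R$ is their mean, and $W$, their *disagreement*, consists of rescaled orthogonal contrasts. The assumption also describes the leave-one-out protocol of BSG with $m+1$ members, where $R$ is one member and $W$ comes from the others. For each pair we write
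$$Y(x,y)=\big(R(x,y),W^{(1)}(x,y),\dots,W^{(\nu)}(x,y)\big)\in\mathbb R^m .$$

The signal-to-noise ratio of BSG satisfies
$$z_{\max}^2=\max_{v\in\mathcal T\setminus\{0\}}\frac{(v^\top r^*)^2}{v^\top\Sigma v}=\sum_x\min_{c}\sum_y\frac{(r^*(x,y)-c)^2}{\sigma^2(x,y)}.\tag{1}$$
The *variance ratio* $\kappa$ is the condition number of $\Sigma$.

**Definition 2.2 (Minimax risk).** A *rule* is a measurable, possibly randomized map from $(R,W)$ to $d\in\mathcal T$. Its risk is $\mathbb P(d^\top r^*\le0)$. We set
$$\mathsf R(z)=\inf_{\text{rules}}\ \sup_{(r^*,\Sigma):\,z_{\max}\ge z}\mathbb P(d^\top r^*\le0).$$

**Definition 2.3 (Affine rule).** A rule is *affine* if $d$ is a positive, possibly data-dependent multiple of $AR+b$. The matrix $A$ and the vector $b$ may be arbitrary functions of $W$ and of independent randomness. We write $\mathsf R_{\rm aff}(z)$ for the minimax risk over affine rules.

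At an interior radius, a trust region $\|d\|_H^2\le2\epsilon$ moves along a linear function of its objective (BSG, equation (8)). It is therefore affine whenever $H$ is computed from $W$, with any shrinkage, flooring or pooling. Under the local quadratic approximation of KL, RAPO and the penalty $R-\lambda\hat\sigma^2$ are affine too.

## 3 Minimax Risk

We first make the example of the introduction precise.

**Proposition 3.1 (Two prompts).** Let $|\mathcal X|=K=2$, $m\ge2$ and $z>0$. Every rule has risk at least $\frac12\big[e(1+8z^2/m)\big]^{-m/2}$ on some instance with $z_{\max}\ge z$ and $\kappa=1+8z^2/m$.

*Proof.* Put $s^2=1/(2z^2)$ and $S^2=s^2+4/m$. At each prompt, give one response reward $0$ and variance $s^2$. In instance A, the two remaining responses have rewards $(1,1)$ and variances $(s^2,S^2)$. In instance B they have rewards $(-1,-1)$ and variances $(S^2,s^2)$. Both instances have $z_{\max}\ge z$, and every update fails on at least one of them.

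Let $Q$ be the data law for rewards $(1,-1)$ and variances $(s^2,s^2)$. Completing the square shows that the likelihood ratio of either instance to $Q$ is everywhere at least $(s/S)^m e^{-2/(S^2-s^2)}$. The two risks therefore sum to at least this number. ∎

Our main result gives the exact exponent and the effect of dimension.

**Theorem 3.2 (Minimax rate).** Let Assumption 2.1 hold with $m\ge3$ and $n\ge2$. For all $z\ge1$,
$$c_m\,z^{-\nu}\min\{n,z^{\nu/m}\}\ \le\ \mathsf R(z)\ \le\ C_{m,K}\,z^{-\nu}\min\{n,z^{\nu/m}\}.$$
Moreover, let $0<\alpha\le\frac12$ and $z\ge z_0(m)$. Then every rule has risk at least $c_mz^{-\nu}\min\{n,z^{\nu/m}\}^{1-\alpha}$ on some instance with $z_{\max}\ge z$ and $\kappa\le4z^{2+4(m+1)/\alpha}$.

*Proof outline.* Take $k$ coordinates, one or two of them strong and the rest weak. Consider data on which exactly two look strong.

- If the rule relies on those two, it is exposed to the case where one is a weak coordinate on which the members agreed by chance. This costs order $kz^{-\nu}$.
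- If it relies on the others, it is exposed to one weak coordinate whose scale has been badly underestimated. This costs order $k\cdot k^{-m}=k^{-\nu}$.

The two costs meet at $k=z^{\nu/m}$. Appendix A.2 gives the full proof of the lower bounds. The upper bound is part of Theorem 4.1.

**Remark 3.3.** The lower bounds also hold when the unknown $\Sigma$ may be non-diagonal, since the supremum is then over a larger class.

**Remark 3.4.** A growing variance ratio is necessary. Let $P$ be the orthogonal projection on $\mathcal T$. The unweighted update $PR$ has risk $\Phi(-\|Pr^*\|^2/\|Pr^*\|_\Sigma)\le\Phi(-z_{\max}/\sqrt\kappa)$. This decays faster than any polynomial when $\kappa\le z^{2-\eta}$ for a fixed $\eta>0$. So the ratio $\kappa\asymp z^2$ in Proposition 3.1 has the smallest possible exponent.

## 4 A Rate-Optimal Score Function

**Score Function.** For two responses $y,y'$ to a prompt $x$, write $Y(x,y)-Y(x,y')=(X_{yy'},W_{yy'})$. Given $\varphi:[1,\infty)\to[1,\infty)$, define
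$$d_\varphi(x,y)=\sum_{y'\ne y}\frac{X_{yy'}}{X_{yy'}^2+\|W_{yy'}\|^2}\ \varphi\!\left(\sqrt{1+\frac{X_{yy'}^2}{\|W_{yy'}\|^2}}\right).\tag{2}$$
By antisymmetry $d_\varphi\in\mathcal T$, so no baseline is needed. The choice $\varphi(t)=t^2$ is pairwise inverse-variance weighting, and $\varphi\equiv1$ is the Bartlett–Neyman–Scott score.

Call $\varphi$ *tempered* if $\varphi(1)=1$, $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and $\int_1^\infty(\varphi(t)/t)^m\,dt\le m$.

**Theorem 4.1 (Tempered scores).** Let Assumption 2.1 hold with $m\ge3$, let $\varphi$ be tempered, and suppose $z_{\max}\ge z\ge1$. Then
$$\mathbb P(d_\varphi^\top r^*\le0)\le C_{m,K}\min\{n,\varphi(z)\}\,\varphi(z)^{-m}.$$
In particular:

1. The choice $\varphi(t)=\max\{1,z^{-1/m}\min(t,z)\}$ attains the upper bound of Theorem 3.2.
2. The choice $\varphi(t)=t^{\nu/m}(1+\log t)^{-1/\nu}$, which does not depend on $z$, has risk at most $C_{m,K}\,z^{-\nu^2/m}(1+\log z)$.

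The integral condition keeps the $m$-th moment of a weak comparison's weight bounded. Subject to that, a strong comparison should receive as much weight as possible. The proof is in Appendix A.3.

## 5 Estimated Geometries

**Theorem 5.1 (Rate of affine rules).** Let Assumption 2.1 hold with $m\ge6$ and $n\ge2$. For all $z\ge1$,
$$c_m\,z^{-\nu}\min\{n,z^2\}\ \le\ \mathsf R_{\rm aff}(z)\ \le\ C_{m,K}\,z^{-\nu}\min\{n,z^2\}.$$
The upper bound is attained by (2) with $\varphi(t)=t^2$.

That rule is a trust-region update. It equals $\Lambda R$, where $\Lambda$ is a weighted graph Laplacian with range $\mathcal T$, computed from $W$. It therefore corresponds to the geometry $H=\Lambda^++(I-P)$. The proof is in Appendix A.4.

**Remark 5.2.** For fixed $m\ge6$ and $K$, estimated geometries are rate-optimal exactly when $n=O(z^{\nu/m})$. For $n\ge z^2$ they lose a factor of order $z^{1+1/m}$. The score (2) avoids this loss because its weights depend on the observed reward gap as well as on the disagreement.

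The restrictions on $m$ in the two theorems cannot be lowered.

**Proposition 5.3 (Small ensembles).** Fix $z>0$ and let $n\to\infty$. If $m=2$, then $\mathsf R(z)\to\frac12$. If $2\le m\le5$, then $\mathsf R_{\rm aff}(z)\to\frac12$.

**Limitations.** These are worst-case rates with unoptimized constants, and they do not predict performance on a particular dataset. We have not shown that the upper constants can be made independent of $K$, or that the logarithm in Theorem 4.1 is necessary.

## References

- D. Banerjee, K. Saha and A. Gopalan (2024). Risk-aware alignment must incorporate reward uncertainty. arXiv:2410.23726.
- M. S. Bartlett (1936). The information available in small samples. *Proc. Cambridge Philos. Soc.* 32.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- R. J. Carroll and D. B. H. Cline (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika* 75.
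- W. G. Cochran (1954). The combination of estimates from different experiments. *Biometrics* 10.
- T. Coste, U. Anwar, R. Kirk and D. Krueger (2023). Reward model ensembles help mitigate overoptimization. arXiv:2310.02743.
- E. Hahami, Y. Zimmermann, R. Zhou and J. Benarroch Jedlicki (2026). A unifying lens on reward uncertainty in RLHF. arXiv:2606.09073.
- Z. Li and Y. Wan (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- S. V. Nagaev (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.
- J. Neyman and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- D. Wu and E. Zhou (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv preprint.

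## Appendix A: Proofs

Appendix A.1 collects the tools for the lower bounds. Appendices A.2 and A.3 prove the two halves of the main theorem and can be read independently. Appendices A.4 and A.5 treat affine rules and small ensembles. Constants $c,C>0$ may change from line to line. They depend only on $m$ in lower bounds, and only on $m$ and $K$ in upper bounds.

### A.1 Preliminaries

**Anchored instances.** At each prompt choose one response, the *anchor*, and give it reward $0$ and variance $\tau^2$. Index the other $n$ pairs by $i$, with rewards $\theta_i$ and variances $\sigma_i^2$. The true gain of an update is then $\sum_i\theta_id_i$. By (1),
$$z_{\max}^2\ge\max_i\frac{\theta_i^2}{\sigma_i^2+\tau^2},\qquad z_{\max}^2\uparrow\sum_i\frac{\theta_i^2}{\sigma_i^2}\quad\text{as }\tau\downarrow0.\tag{3}$$

**Scales.** An *$\alpha$-scale* is a variable $S>0$ whose logarithm has density $p_\alpha(u)=\frac\alpha2e^{-\alpha|u|}$. This density satisfies
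$$e^{-\alpha|s|}\le p_\alpha(u-s)/p_\alpha(u)\le e^{\alpha|s|}.\tag{4}$$

**Lemma A.1 (One large term).** If $\xi_1,\dots,\xi_k$ are independent and $t>0$, then
$$\mathbb P\Big(\sum_i\xi_i\le0\Big)\ge\mathbb P\Big(\sum_i|\xi_i|<t\Big)\sum_l\mathbb P(\xi_l\le-t).$$

*Proof.* The events $\{\xi_l\le-t,\ \sum_{i\ne l}|\xi_i|<t\}$ are disjoint, and each makes the sum negative. Their probabilities factor by independence. ∎

**Lemma A.2 (Flat scales).** Let $\delta\in\mathbb R^n$ be random, let $g_i\sim\mathcal N(0,I_m)$, and let $S_i$ be $\alpha$-scales, all independent. Let $\rho_i>0$ be functions of $(\delta,g)$. Consider the anchored experiment with
$$\sigma_i=S_i/\rho_i,\qquad\theta_i=\sigma_i\delta_i,\qquad Y_i=\sigma_i\big((\delta_i,0)+g_i\big).$$
Suppose every rule in some class fails in this experiment with probability at least $p$, for all $\alpha$ and $\tau$. Then the minimax risk of the class over $z_{\max}\ge z$ is at least $p-\mathbb P(\|\delta\|\le z)$.

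*Proof.* Replacing $\sigma_i=S_i/\rho_i$ by $\sigma_i=S_i$ makes the instance independent of the noise, so it defines a prior on instances. Given $(\delta,g)$, this replacement shifts $\log\sigma_i$ by $\log\rho_i$. By (4), it changes the joint law by at most $\sum_i\mathbb E\min\{1,\alpha|\log\rho_i|\}$ in total variation.

The worst-case risk is at least the Bayes risk minus $\mathbb P(z_{\max}<z)$. Let $\tau\to0$ using (3), and then let $\alpha\to0$. ∎

### A.2 Proof of the Lower Bounds in Theorem 3.2

Fix $0<\alpha\le\frac12$ and take $z\ge z_0(m)$ large. No constant below depends on $\alpha$. Put $\zeta=2z$.

Draw an $\alpha$-scale $S$ and an independent uniform sign $\varepsilon$, and set $\theta=\varepsilon S$. A *weak* coordinate has $\sigma=S$, and a *strong* coordinate has $\sigma=S/\zeta$. Write $\mathbb P_w,\mathbb P_s$ for the joint laws of $(\theta,Y)$, and $p_w,p_s$ for the marginal densities of $Y$.

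**Lemma A.3.** There is a set $\mathcal C\subset\mathbb R^m$ such that the following hold.

(a) $p_w\ge cz^{-\nu}p_s$.

(b) For $y\neq0$, we have $\mathbb E_w[\,|\theta|\mid y]\le C\|y\|$. For either sign and all $u\ge1$, we have $\mathbb P_w(\pm\theta\ge u\|y\|\mid y)\ge cu^{-m-\alpha}$.

(c) $\mathbb P_s(Y\in\mathcal C)\ge\frac12$ and $\mathbb P_w(Y\in\mathcal C)\le Cz^{-\nu}$. For $y\in\mathcal C$, we have $\mathbb P_s(|\theta|\le2\|y\|\mid y)\ge\frac12$.

*Proof.* Write $Y=SV$ with $V=(\varepsilon,0)+g/t$, where $t=1$ or $t=\zeta$. Let $f_t^\varepsilon$ be the density of $V$ given $\varepsilon$. Put $\rho=\|V\|$, so that $\theta=\varepsilon\|Y\|/\rho$. A change of variables shows that $(Y,\rho,\varepsilon)$ has density
$$\tfrac12\|y\|^{-m}\,p_\alpha(\log\|y\|-\log\rho)\,f_t^\varepsilon(\rho y/\|y\|)\,\rho^{m-1}.$$
Let $q(y)=\|y\|^{-m}p_\alpha(\log\|y\|)$. For $\|v\|=\rho$,
$$ce^{-\rho^2}\le f_1^\varepsilon(v)\le Ce^{-\rho^2/4},\qquad f_\zeta^\varepsilon(v)\le C\zeta^me^{-\zeta^2(\rho-1)^2/2}.$$
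Integrating over $\rho$ and using (4) gives $cq\le p_w\le Cq$ and
$$p_s\le Cq\,\zeta^m\int_0^\infty(1+\rho^m)e^{-\zeta^2(\rho-1)^2/2}\,d\rho\le Cq\,\zeta^{\nu}.$$
This proves (a).

Under $\mathbb P_w$, the conditional density of $(\rho,\varepsilon)$ given $y$ lies between
$$c\rho^{m-1}e^{-\alpha|\log\rho|-\rho^2}\quad\text{and}\quad C\rho^{m-1}e^{\alpha|\log\rho|-\rho^2/4}.$$
Integrate the upper bound against $1/\rho$, and the lower bound over $\rho\le1/u$. This proves (b).

For (c), put $b=\sqrt{8m}$, so that $\mathbb P(\|g\|>b)\le\frac18$, and assume $\zeta\ge2b$. Define
$$\mathcal C=\Big\{y:\ \|y_\perp\|\le\tfrac{2b}\zeta\|y\|\ \text{ and }\ \mathbb P_s(|\theta|\le2\|y\|\mid y)\ge\tfrac12\Big\}.$$
For a strong coordinate, $\|g\|\le b$ implies $\rho\ge\frac12$. This gives both the first condition and $|\theta|\le2\|Y\|$. So the first condition fails with probability at most $\frac18$. By Markov's inequality, the second fails with probability at most $\frac14$.

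For a weak coordinate, the first condition confines the direction of $V$ to two spherical caps of total measure $O(z^{-\nu})$. Since $f_1^\varepsilon(v)\le Ce^{-\|v\|^2/4}$, this has probability at most $Cz^{-\nu}$. ∎

**Step 1: the priors.** Let $k=\min\{n,\lfloor z^{\nu/m}\rfloor\}\ge2$. Give the coordinates $i>k$ reward $0$ and variance $1$. For $I\subset[k]$ of size one or two, let $\mathbb P_I$ draw the first $k$ coordinates independently, strong on $I$ and weak elsewhere.

The anchor variance is the same for all $I$ and is fixed in Step 4. The anchors, the coordinates $i>k$ and the rule's own randomness thus have the same law under every $\mathbb P_I$. We count all of them as data. Fix a rule, and let $B_I$ be its failure probability under $\mathbb P_I$.

Let $D_{ij}$ be the event that, among $Y_1,\dots,Y_k$, exactly $Y_i$ and $Y_j$ lie in $\mathcal C$. By Lemma A.3(c),
$$\mathbb P_{\{i,j\}}(D_{ij})\ge\tfrac14(1-Ckz^{-\nu})\ge\tfrac18.$$

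**Step 2: posterior failure.** Rescale $d$ so that the numbers $u_l=|d_l|\,\|Y_l\|$, $l\le k$, sum to one. If $d_1=\dots=d_k=0$, the rule fails surely, and we set $u_l=1/k$. We claim that on $D_{ij}$, for nonempty $I\subset\{i,j\}$,
$$\mathbb P_I(\text{failure}\mid\text{data})\ge c\sum_{l\in[k]\setminus I}u_l^{m+\alpha}.\tag{5}$$

Given the data, the variables $\xi_l=\theta_ld_l$ are independent. By Lemma A.3(c), the strong ones have absolute sum at most $2$ with probability at least $\frac14$. By (b), the weak ones have absolute sum at most $2C$ with probability at least $\frac12$. Take $t=2C+3$. By (b) again, $\mathbb P(\xi_l\le-t\mid\text{data})\ge cu_l^{m+\alpha}$ for every weak $l$. Lemma A.1 now gives (5).

**Step 3: the dichotomy.** Let $F_{ij}=D_{ij}\cap\{u_i+u_j\le\frac12\}$.

Suppose first that $\mathbb P_{\{i,j\}}(F_{ij})\ge\frac1{16}$ for some pair. On $F_{ij}$, convexity gives $\sum_{l\ne i,j}u_l^{m+\alpha}\ge k(2k)^{-m-\alpha}$. By (5) and $k^m\le z^\nu$,
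$$B_{\{i,j\}}\ge ck^{-\nu-\alpha}\ge ck^{1-\alpha}z^{-\nu}.$$

Otherwise, define $H_{ij}=D_{ij}\cap\{u_i\ge\frac14\}$ for ordered pairs. Every pair then satisfies $\mathbb P_{\{i,j\}}(H_{ij})+\mathbb P_{\{i,j\}}(H_{ji})\ge\frac1{16}$.

Under $\mathbb P_{\{j\}}$ coordinate $i$ is weak, so by (5) the posterior failure probability on $H_{ij}$ is at least $c$. By Lemma A.3(a), $\mathbb P_{\{j\}}(H_{ij})\ge cz^{-\nu}\mathbb P_{\{i,j\}}(H_{ij})$. For fixed $j$, the events $H_{ij}$ are disjoint. Therefore
$$\sum_jB_{\{j\}}\ge cz^{-\nu}\sum_{i\ne j}\mathbb P_{\{i,j\}}(H_{ij})\ge ck^2z^{-\nu}.$$
In both cases, $\max_IB_I\ge ck^{1-\alpha}z^{-\nu}$.

**Step 4: from priors to instances.** Put $L=(m+1)\alpha^{-1}\log z$ and $\tau=e^{-L}/\zeta$. Except with probability $ke^{-\alpha L}\le z^{-m}$, all $k$ scales lie in $[e^{-L},e^L]$. On that event a strong coordinate has $\sigma_j\ge\tau$, so $z_{\max}\ge\zeta/\sqrt2\ge z$ by (3). Also $\kappa\le\zeta^2e^{4L}=4z^{2+4(m+1)/\alpha}$.

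For $z\ge z_0$, the discarded probability $z^{-m}$ is at most half the bound of Step 3. This proves the second assertion of the theorem. Letting $\alpha\to0$ proves the first lower bound for $z\ge z_0$. Since $\mathsf R$ is nonincreasing, that bound extends to $1\le z<z_0$ with a smaller constant. ∎

### A.3 Proof of Theorem 4.1

A *comparison* $e$ is an unordered pair of responses to one prompt. There are $nK/2$ comparisons. Orient each so that its true reward gap is nonnegative, and standardize:
$$Z_e=\frac{Y(x,y)-Y(x,y')}{\sqrt{\sigma^2(x,y)+\sigma^2(x,y')}}=(\delta_e,0)+g_e,\qquad\delta_e\ge0.$$
The vectors $g_e\sim\mathcal N(0,I_m)$ are jointly Gaussian, with cross-covariances that are multiples of $I_m$. They are independent across prompts. With $T(v)=\|v\|/\|v_\perp\|$, the true gain of (2) is
$$d_\varphi^\top r^*=\sum_eG_e,\qquad G_e=\delta_e\,\varphi(T(Z_e))\,\frac{Z_{e,1}}{\|Z_e\|^2}.$$

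For weights $w_y>0$,
$$\min_c\sum_yw_y(r_y-c)^2=\sum_{y<y'}\frac{w_yw_{y'}}{\sum_{y''}w_{y''}}(r_y-r_{y'})^2\le\sum_{y<y'}\frac{(r_y-r_{y'})^2}{1/w_y+1/w_{y'}}.$$
Together with (1), this gives
$$\sum_e\delta_e^2\ge z_{\max}^2.\tag{6}$$
Put $h_e=1+\|g_e\|$ and $a_e=\min\{\delta_e^2,1\}$.

**Lemma A.4 (Aggregation).** Let $q>2$, and let $\mu_e\ge a_e$ be constants with $M:=\sum_e\mu_e\ge1$. Suppose $G_e\ge c_0\mu_eh_e^{-3}+N_e$, where $N_e$ is a function of $g_e$ satisfying
$$\mathbb EN_e\ge0,\qquad\mathbb EN_e^2\le C_0a_e,\qquad\mathbb P(h_e^3N_e^->t)\le C_0a_et^{-q}\quad(t>0).\tag{7}$$
Then $\mathbb P(\sum_eG_e\le0)\le C\min\{n,M\}M^{-q}$, where $C$ depends only on $m,K,q,c_0,C_0$.

*Proof.* Let $a=\sum_ea_e\le\min\{Kn,M\}$ and $\Gamma=\sum_e(\mu_e/M)h_e$. By Jensen's inequality, $\sum_e\mu_eh_e^{-3}\ge M\Gamma^{-3}$, and each moment of $\Gamma$ is bounded by a constant. Let $N_x$ be the sum of the $N_e$ at prompt $x$, and put $b=M^{3/4}$. We discard three events.

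- *The event $c_0M\Gamma^{-3}<2M^{7/8}$.* Markov's inequality for a high moment of $\Gamma$ bounds its probability by $CM^{-q}$.
- *The event that $N_x<-b$ at two or more prompts.* By independence and (7), its probability is at most $(Cab^{-q})^2\le CaM^{1-3q/2}\le CaM^{-q}$.
- *The event $\sum_x\max(N_x,-b)\le-M^{7/8}$.* The summands are independent, are at least $-b$, and have nonnegative means. Their second moments sum to some $v\le CM$. The one-sided Bernstein inequality (Boucheron et al., 2013, Section 2.7) bounds the probability of a lower deviation $t$ by $\exp(-t^2/(2v+2bt/3))$. At $t=M^{7/8}$ this is at most $e^{-cM^{1/8}}\le CM^{-q}$.

Outside these events, $\sum_eG_e\le0$ forces $\sum_x(N_x+b)^-\ge\frac12c_0M\Gamma^{-3}$, and only one term of this sum is nonzero. Hence $\Gamma^3N_e^->cM$ for some comparison $e$.

Fix $e$. For every comparison $f$, write $g_f=\omega_fg_e+\tilde g_f$ with $|\omega_f|\le1$. Here the family $(\tilde g_f)$ is independent of $g_e$, and each $\tilde g_f$ is centered Gaussian with covariance at most $I_m$. Then
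$$\Gamma\le h_e\Gamma_e,\qquad\Gamma_e:=\sum_f(\mu_f/M)(1+\|\tilde g_f\|).$$
The variable $\Gamma_e$ is independent of $g_e$ and has bounded moments. By (7),
$$\mathbb P(\Gamma^3N_e^->cM)\le Ca_eM^{-q}\,\mathbb E\Gamma_e^{3q}\le Ca_eM^{-q}.$$
Summing over $e$ and adding the discarded events gives $C(1+a)M^{-q}$, which proves the lemma. ∎

**Lemma A.5 (One comparison).** Let $m\ge3$ and let $\varphi$ be tempered. Define $\mu(\delta)=\delta^2$ for $\delta\le1$ and $\mu(\delta)=\varphi(\delta)$ for $\delta>1$. Then the decomposition in Lemma A.4 exists with $\mu_e=\mu(\delta_e)$, $q=m$, and $c_0,C_0$ depending only on $m$.

*Proof.* We drop the index $e$. Note that $a\le\mu\le\min\{\delta,\delta^2\}$.

**An envelope.** Let
$$F(v)=\varphi(T(v))\,\frac{(1+\|v\|)^3}{\|v\|}\ge1,$$
and let $Q$ be the probability measure with density proportional to $e^{-\|v\|^2/4}$. Under $Q$ the two factors of $F$ are independent. The radial factor exceeds $t$ with probability at most $Ct^{-m}$.

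Since $T^{-2}\sim\mathrm{Beta}(\nu/2,1/2)$, the density of $T$ is at most $Ct^{-m}$ on $[2,\infty)$. Also $\varphi\le2$ on $[1,2]$. The integral condition therefore gives $\mathbb E_Q\varphi(T)^m\le C$. Conditioning on $T$, and then using $m>2$, we obtain
$$Q(F>t)\le Ct^{-m},\qquad\mathbb E_QF^2\le C.\tag{8}$$
Finally, $h\le(1+\delta)(1+\|Z\|)$, so
$$h^3|G|\le\delta(1+\delta)^3F(Z).\tag{9}$$

**Large $\delta$.** Let $\delta\ge1$ and $E=\{g_1\ge-\delta/2\}$. On $E$ we have $Z_1\ge\delta/2$, $\|Z\|\le\delta h$ and $T(Z)\ge\delta/(2h)$. The two monotonicity conditions give $\varphi(T(Z))\ge\varphi(\delta)/(2h)$, so $G\ge\mu/(4h^3)$ on $E$. Set
$$N=\frac{\mathbf 1_E}{8h^3}-G^--\delta\,\mathbf 1_{E^c}.$$
Since $1\le\mu\le\delta$, we have $G\ge c_0\mu h^{-3}+N$ for every $0<c_0\le\frac18$.

The variable $G^-$ vanishes unless $Z_1<0$. On that half-space, the density of $Z$ is at most $Ce^{-\delta^2/2}$ times that of $Q$. Also $\mathbb E[(\delta h^3)^m\mathbf 1_{E^c}]\le C\delta^me^{-\delta^2/16}$ by Cauchy–Schwarz. With (8) and (9), these bounds give
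$$\mathbb P(h^3N^->t)\le\eta(\delta)\,t^{-m},\qquad\text{where }\eta(\delta)\to0\text{ as }\delta\to\infty.$$
Thus the first two moments of $N^-$ tend to zero. The positive part of $N$ is at most $1$, and its mean is at least $c$ because $E\supset\{g_1\ge0\}$. So (7) holds for all $\delta>\delta_0$, for some $\delta_0=\delta_0(m)\ge1$.

**Bounded $\delta$.** Let $\delta\le\delta_0$. By a Gaussian change of measure and symmetry in $g_1$,
$$\mathbb EG=\delta e^{-\delta^2/2}\,\mathbb E\frac{\varphi(T(g))\,g_1\sinh(\delta g_1)}{\|g\|^2}\ge\frac{\delta^2e^{-\delta^2/2}}m.$$
Take $c_0=\min\{\frac18,e^{-\delta_0^2/2}/m\}$ and $N=G-c_0\mu h^{-3}$. Then $\mathbb EN\ge0$. By (9), $h^3|N|\le C\delta F(Z)$, and the density of $Z$ is at most $C$ times that of $Q$. Now (8) gives the rest of (7). ∎

**Conclusion.** We claim that $M=\sum_e\mu(\delta_e)\ge\varphi(z)$. This is clear if some $\delta_e\ge z$. Otherwise, since $\mu(\delta)/\delta^2$ is nonincreasing, (6) gives $M\ge\varphi(z)z^{-2}\sum_e\delta_e^2\ge\varphi(z)$. The bound of Lemma A.4 decreases in $M$, which proves the general assertion.

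The first function in the theorem satisfies the monotonicity conditions, has integral at most $1+2/\nu\le m$, and has $\varphi(z)=z^{\nu/m}$.

For the second function,
$$\frac{d\log\varphi}{d\log t}=\frac\nu m-\frac1{\nu(1+\log t)}\in(0,1),$$
and the integral equals $\nu$. So it is tempered, and $\varphi(z)^{-\nu}=z^{-\nu^2/m}(1+\log z)$. ∎

### A.4 Proof of Theorem 5.1

**Upper bound.** We use the notation of Appendix A.3 with $\varphi(t)=t^2$, and write $\rho=\|g_\perp\|$. Then $G=\delta(\delta+g_1)/\rho^2$. Put
$$U=\begin{cases}\delta(\delta/2+g_1)&\text{if }\delta\le\delta_0,\\ \min\{\delta(\delta/2+g_1),\,1\}&\text{if }\delta>\delta_0.\end{cases}$$
For a large absolute constant $\delta_0$, we have $\mathbb EU\ge0$ and $\|U\|_{L^p}\le C_p\min\{\delta,1\}$ for every $p$.

With $N=U/\rho^2$ we have $G\ge\frac12\delta^2h^{-3}+N$. The variables $U$ and $\rho$ are independent, and $\mathbb E\rho^{-4}<\infty$ because $\nu\ge5$. This gives the first two conditions in (7). For the third,
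$$h^3|N|\le\big[|U|(1+|g_1|)^3\big]\cdot\big[(1+\rho)^3/\rho^2\big].$$
The two factors are independent. With $q=\nu/2>2$, the first has $q$-th moment at most $Ca$, and the second exceeds $t$ with probability at most $Ct^{-q}$. Lemma A.4 therefore applies with $\mu_e=\delta_e^2$. Since $M\ge z^2$ by (6), it gives the upper bound.

**Lower bound, Step 1: reduction.** Apply Lemma A.2 with $g_i=(\gamma_i,g_{i,\perp})$ and $\rho_i=\|g_{i,\perp}\|$. Then $W_i=S_ig_{i,\perp}/\rho_i$ is independent of $(\rho,\delta,\gamma)$. Condition on $W$, on the anchors' data and on the rule's randomness. The vectors $\rho,\delta,\gamma$ remain independent, with their original laws.

Up to a positive factor, the gain of an affine rule is
$$\delta^\top B(\delta+\gamma)+\beta^\top\delta,\qquad B_{ij}=\sigma_iA_{ij}\sigma_j.\tag{10}$$
Here $\beta$ absorbs $b$ and the anchors' scores, and $(B,\beta)$ depends only on $\rho$. Moreover $B_{ii}=\pm\lambda_i/\rho_i^2$, where the sign and $\lambda_i=|A_{ii}|S_i^2$ are fixed by the conditioning.

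By monotonicity we may assume $z\ge2$. Let $k=\min\{n,\lfloor z^2\rfloor\}$, and choose $j$ uniformly from $[k]$. Set $|\delta_j|=2z$, set $|\delta_l|=1$ for the other $l\le k$, and set $\delta_l=0$ for $l>k$. Use independent uniform signs. Then $\|\delta\|>z$.

**Step 2: off-diagonal terms.** Multiplying each $(\delta_i,\gamma_i)$ by an independent uniform sign $\varepsilon_i$ preserves the joint law. It turns (10) into $D+f(\varepsilon)$, where
$$D=\sum_{i\le k}\xi_i,\qquad\xi_i=B_{ii}\delta_i(\delta_i+\gamma_i),$$
and $f$ is a mean-zero polynomial of degree at most two.

Bonami's inequality states that such a polynomial satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality, $\mathbb Ef^-=\frac12\mathbb E|f|\ge\|f\|_2/18$. Cauchy–Schwarz then gives $\mathbb P_\varepsilon(f\le0)\ge1/324$. So the failure probability is at least $\mathbb P(D\le0)/324$.

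**Step 3: the diagonal.** If $\lambda_1=\dots=\lambda_k=0$, then $D=0$. Otherwise normalize $\sum_{i\le k}\lambda_i=1$. With probability at least $\frac13$, the index $j$ is among the $\lfloor k/2\rfloor$ indices with smallest $\lambda_i$. In that case $\lambda_j\le\min\{2/k,1/2\}$.

Condition on such a $j$. The $\xi_i$ are then independent, and $\mathbb E\sum_i|\xi_i|\le C(1+z^2\lambda_j)\le Cz^2/k$. Choose $t=C'z^2/k\ge1$ so that $\mathbb P(\sum_i|\xi_i|<t)\ge\frac12$.

For $l\ne j$ we have $\delta_l(\delta_l+\gamma_l)\sim\mathcal N(1,1)$. So, whatever the sign of $B_{ll}$,
$$\mathbb P(\xi_l\le-t)\ge\Phi(-2)\,\mathbb P(\rho_l^2\le\lambda_l/t)\ge c(\lambda_l/t)^{\nu/2}.$$
Since $\sum_{l\ne j}\lambda_l\ge\frac12$, Lemma A.1 and convexity give
$$\mathbb P(D\le0)\ge c\,t^{-\nu/2}k^{1-\nu/2}\ge ckz^{-\nu}.$$
Lemma A.2 completes the proof. ∎

### A.5 Proof of Proposition 5.3

The unweighted update is affine and has risk below $\frac12$, so only the lower bounds need proof.

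**Lemma A.6.** Let $(V_i,Q_i)$ be i.i.d. pairs of positive variables with $\mathbb EV_1^2=\infty$ and $\mathbb EQ_1^2<\infty$. Then, uniformly over nonzero $\lambda\in[0,\infty)^n$,
$$\frac{\sum_i\lambda_iV_iQ_i}{\sqrt n\,\big(\sum_i\lambda_i^2V_i^2\big)^{1/2}}\to0\quad\text{in probability.}$$

*Proof.* Order $\lambda$ decreasingly, fix $\eta\in(0,1)$ and $L>0$, and let $\ell=\lceil\eta n\rceil$. Split the indices into those with $i\le\ell$, the others with $V_i>L$, and the rest. Apply Cauchy–Schwarz to the first two groups, and use $\lambda_i\le\lambda_\ell$ in the third. The ratio is at most
$$\Big(\frac1n\sum_{i\le\ell}Q_i^2\Big)^{1/2}+\Big(\frac1n\sum_iQ_i^2\mathbf 1_{V_i>L}\Big)^{1/2}+\frac{L\cdot\frac1n\sum_iQ_i}{\big(\frac1n\sum_{i\le\ell}V_i^2\big)^{1/2}}.$$
This bound does not involve $\lambda$. By the law of large numbers, the last term tends to zero. The limits of the other two vanish as $\eta\to0$ and $L\to\infty$. ∎

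In both cases we apply Lemma A.2 with $\delta\sim\mathcal N(0,s^2I_n)$ and $s^2=2z^2/n$, so that $\mathbb P(\|\delta\|\le z)\to0$. All limits below are uniform over rules, $\alpha$ and $\tau$.

**All rules, $m=2$.** Let $Z_i=(\delta_i,0)+g_i$ and $\rho_i=\|Z_i\|$, so that $Y_i=S_iZ_i/\rho_i$. The gain is $\sum_iw_i\delta_i/\rho_i$, where $w_i=S_id_i$ is determined by the data. If $w=0$, the rule fails.

Otherwise, condition on $Z$ and the data. The $\delta_i$ are then independent normal variables with means $s^2Z_{i,1}/(1+s^2)$ and variance $s^2/(1+s^2)$. So the gain is normal, and its mean divided by its standard deviation is at most
$$s\sum_i|w_i|\Big/\Big(\sum_iw_i^2/\rho_i^2\Big)^{1/2}.$$
Given the data alone, $\rho_i=c_i\chi_i$, with constants $c_i\le\sqrt{1+s^2}$ and i.i.d. chi variables $\chi_i$ with two degrees of freedom. Lemma A.6, with $V_i=1/\chi_i$ and $Q_i=\chi_i$, shows that the displayed ratio tends to zero in probability. The failure probability is thus at least $\frac12-o(1)$.

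**Affine rules, $\nu\le4$.** Use the reduction (10), and write the gain as $J_0+J_1$ with
$$J_0=\delta^\top B\delta,\qquad J_1=\delta^\top B\gamma+\beta^\top\delta.$$
The symmetry $\delta\mapsto-\delta$ fixes $J_0$ and reverses $J_1$. So the failure probability is at least $\frac12\mathbb P(|J_1|\ge|J_0|)$. If $B=0$, this equals $\frac12$.

Suppose $B\ne0$. Since $\mathbb E\rho_i^{-4}=\infty$, Lemma A.6 with $V_i=\rho_i^{-2}$ and $Q_i=1$ gives $\operatorname{tr}B=o_{\mathbb P}(\sqrt n\|B\|_F)$. Given $B$, the variable $J_0$ has mean $s^2\operatorname{tr}B$ and variance at most $2s^4\|B\|_F^2$. Hence $J_0=o_{\mathbb P}(s\|B\|_F)$.

Given $B$, the ratio $\|B^\top\delta\|^2/(s\|B\|_F)^2$ is a convex combination of independent $\chi_1^2$ variables, with weights $p_i$. The exponential Markov inequality gives
$$\mathbb P\big(\|B^\top\delta\|\le\eta s\|B\|_F\mid B\big)\le e^{1/2}\prod_i(1+p_i/\eta^2)^{-1/2}\le2\eta.$$
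So $J_0/\|B^\top\delta\|\to0$ in probability. Given $(\rho,\delta)$, the variable $J_1$ is normal with standard deviation $\|B^\top\delta\|$. Therefore $\mathbb P(|J_1|<|J_0|)\to0$, and the failure probability is at least $\frac12-o(1)$. ∎
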